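# Ensemble Controllability of Time-Varying Linear Systems Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study continua of linear systems $\dot X=(A_0+tA_1+sA_2)X+bu$, $s\in[0,1]$, with rational data and one common scalar input. We show that, in a certain fixed state dimension, no algorithm decides whether such an ensemble is approximately controllable, in $L_2$ or uniformly. The problem is $\Pi^0_2$-complete, and every finite subfamily of our examples is controllable. For each computable function $\Lambda$, we also construct a controllable ensemble of this dimension in which steering a constant initial state to within $1/m$ of the origin needs a control of norm at least $\Lambda(m)$, and more than $\Lambda(m)$ terms of the singular value expansion, for all large $m$. Time variation is essential: for $A_1=0$, controllability in $L_2$ is decidable. With imaginary coefficients, the examples become one-way coupled harmonic oscillators, some with linearly swept frequencies.

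## I. Introduction

A pulse in a magnetic resonance experiment acts on all spins of the sample at once, although their natural frequencies differ. The same situation arises whenever one open-loop signal has to work for every value of an uncertain parameter. Before designing such a signal, one would like to check from the model that it exists. For a linear family
$$\frac{d}{dt}X(t,s)=A(t,s)X(t,s)+B(t,s)u(t),$$
this is the question of *ensemble controllability*.

Li [1] wrote a state transfer for this family as an equation $Lu=\xi$ with a compact integral operator $L$. If $(\sigma_k,\mu_k,\nu_k)$ is a singular system of $L$, the equation is solvable exactly when
$$\text{(i)}\ \ \sum_k\sigma_k^{-2}|\langle\xi,\nu_k\rangle_{L_2}|^2<\infty,\qquad \text{(ii)}\ \ \xi\in\overline{\mathcal R(L)}.$$
Condition (ii) alone says that the transfer can be made to any accuracy, and the partial sums $u_N=\sum_{k\le N}\sigma_k^{-1}\langle\xi,\nu_k\rangle_{L_2}\mu_k$ then accomplish this. These conditions involve infinitely many singular functions. Can they be improved to a finite test on the coefficients? Can the number of terms needed for a given accuracy be bounded in advance?

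Several results point toward a positive answer. A single time-varying system with analytic coefficients is covered by the rank test of Silverman and Meadows [2]. For time-invariant ensembles with a scalar parameter, there are spectral and rank conditions under various structural assumptions [3]–[6]. The obstruction found by Chen [7] needs at least two parameters. For time-varying ensembles, however, the criteria that we know of still involve an infinite process, either the expansion in [1] or the iterated projections in [8].

In this paper, we show that no finite test exists and that no computable rate of growth bounds the number of terms. This holds already for the *affine ensembles*
$$\frac{d}{dt}X(t,s)=(A_0+tA_1+sA_2)X(t,s)+bu(t),\qquad s\in[0,1],\tag{1}$$
which have one parameter, one input and a constant input vector.

Undecidability is familiar for nonlinear and hybrid control systems [9] and for power series solutions of partial differential equations [10]. The logical part of our proof also uses known ideas. Minsky [11] and Conway [12] stored registers in the exponents of primes, and Kurtz and Simon [13] proved that the generalized Collatz problem is $\Pi_2^0$-complete. Berg and Meinardus [14] expressed the Collatz problem by linear functional equations, and Grabowski [15] encoded computations in kernels of operators. The new step here is a realization theorem: every finite system of linear functional equations with rational coefficients and invertible rational affine substitutions describes exactly the uncontrollable directions of an ensemble (1).

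Section II fixes the definitions and presents the three-state system on which the construction rests. Section III proves undecidability. Section IV derives the lower bounds on the cost of control and treats harmonic oscillators. The time-invariant case is handled in the Appendix.

## II. Basics of Ensemble Controllability

Fix a rational final time $T>0$. States and inputs are complex. For real data this makes no difference, since one can take real parts. Let $\mathcal X$ denote either $C([0,1],\mathbb C^n)$ or $L_p([0,1],\mathbb C^n)$ with $1\le p<\infty$.

**Definition 1.** The family (1) is *ensemble controllable* on $\mathcal X$ if, for all $X_0,X_F\in\mathcal X$ and $\varepsilon>0$, some $u\in L_2[0,T]$ steers $X_0$ to a state with $\|X(T,\cdot)-X_F\|_{\mathcal X}\le\varepsilon$.

Write $A(t,s)$ for the matrix in (1) and $\Phi$ for its transition matrix. Then
$$X(T,s)=\Phi(T,0;s)\big[X_0(s)+(Lu)(s)\big],\qquad (Lu)(s)=\int_0^T\Phi(0,t;s)\,b\,u(t)\,dt.$$
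Thus controllability means that $L$ has dense range.

Let $\mathcal M$ be the space of complex Borel measures on $[0,1]$. We write $\|f\|$ for the total variation of a measure and $\|f\|_\infty$ for the essential supremum of its density, with $\|f\|_\infty=\infty$ if it has none. The image of $f$ under a map $\lambda$ is $\lambda_*f$.

For $\phi\in\mathcal M^n$, put $\langle\phi,X\rangle=\int X^{\top}d\phi$. The measure $\psi(t)=\Phi(0,t;s)^{\top}\phi$ solves the adjoint equation $\dot\psi=-A^{\top}\psi$. Its *output* $H_\phi(t)=\langle\psi(t),b\rangle$ is an entire function of $t$, and
$$\langle\psi(T),X(T,\cdot)\rangle=\langle\phi,X_0+Lu\rangle=\langle\phi,X_0\rangle+\int_0^TH_\phi(t)u(t)\,dt.\tag{2}$$
We call $\phi$ an *annihilator* if $H_\phi\equiv0$. Identity (2) and the Hahn–Banach theorem give the following standard facts.

**Lemma 1.** If there is no nonzero annihilator, then (1) is ensemble controllable on every $\mathcal X$. It is ensemble controllable on $L_2$ if and only if no nonzero annihilator has an $L_2$ density. The members indexed by a finite set are jointly controllable if and only if that set supports no nonzero annihilator.

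In particular, controllability does not depend on $T$. For comparison with our main result, we record what happens without time variation.

**Proposition 1.** For ensembles (1) with $A_1=0$ and entries in $\mathbb Q+i\mathbb Q$, ensemble controllability on $L_2$ is decidable.

*Proof.* See the Appendix.

### A. The Prototype of the Construction

**Example 1.** Let $\lambda',\lambda\in\mathbb R$, $\beta=(\lambda'+\lambda)/2$ and $a\in\mathbb C\setminus\{0\}$. Consider
$$\frac{dx'}{dz}=\lambda'x',\qquad \frac{dx}{dz}=\lambda x,\qquad \frac{dy}{dz}=(az+\beta)y+x'-x.$$
This system has the solution $x'=e^{\lambda'z}$, $x=e^{\lambda z}$, $y=Y(z)$, where
$$Y(z)=\frac1a\int_{\lambda'}^{\lambda}\exp\Big(\omega z-\frac{(\omega-\lambda')(\omega-\lambda)}{2a}\Big)d\omega.\tag{3}$$

*Proof.* Let $I$ be the integrand. Then $\partial_\omega I=-a^{-1}(\omega-\beta-az)I$. Therefore
$$\frac{dY}{dz}-(az+\beta)Y=-\int_{\lambda'}^{\lambda}\partial_\omega I\,d\omega=e^{\lambda'z}-e^{\lambda z}.\qquad\square$$

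A general solution grows like $e^{az^2/2}$, whereas (3) grows only exponentially. We will see that the fast growth cancels at both ends of a line only if $x'(0)=x(0)$. This is an instance of the classical Stokes phenomenon for the error function. In an adjoint system, it forces modes with *different* frequencies to carry the *same* measure, so that one unknown can be copied to several places in the spectrum.

## III. Functional Equations and Ensemble Controllability

A *program* $P$ is a Turing machine with an input $l\in\mathbb N=\{0,1,\dots\}$ and, if it halts, an output $P(l)\in\mathbb N$. Its number in a standard enumeration is $\#P$. It is *total* if it halts on every input. We write $e_1$ for the first coordinate vector, regarded as a constant function of $s$.

**Theorem 1.** There are an integer $n$ and an algorithm that assigns to each program $P$ a triangular matrix $A_0\in\mathbb Q^{n\times n}$, diagonal matrices $A_1,A_2\in\mathbb Q^{n\times n}$ and a vector $b\in\mathbb Q^n$ such that, for both $\kappa=1$ and $\kappa=i$, the ensemble
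$$\Sigma_P:\qquad \dot X=\kappa(A_0+tA_1+sA_2)X+bu,\qquad s\in[0,1],\tag{4}$$
has the following properties.

(a) Every finite subfamily is jointly controllable.

(b) If $P$ is total, then $\Sigma_P$ is ensemble controllable on every $\mathcal X$.

(c) If $P$ is not total, there is $\varepsilon>0$ such that every trajectory starting from $X_0=e_1$ satisfies $\|X(T,\cdot)\|_{L_1}\ge\varepsilon$. In particular, $\Sigma_P$ is ensemble controllable on no $\mathcal X$.

The proof has two parts. We first realize functional equations by ensembles, and then programs by functional equations.

### A. Preliminaries

**Lemma 2.** An entire function $G$ of exponential type that decays faster than every exponential along a ray from the origin is zero.

*Proof.* Take the ray to be $[0,\infty)$. The function $\int_0^\infty G(r)e^{-wr}dr$ is entire in $w$. For large real $w$ it equals $\sum_kG^{(k)}(0)w^{-k-1}$. This series converges for all large $|w|$ and tends to zero at infinity. By Liouville's theorem, all its coefficients vanish. $\square$

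**Definition 2.** A *substitution operator* with $d$ unknowns and $J$ terms is a map
$$\mathcal Sf=\sum_{j=1}^Jc_j\,(\lambda_j)_*f_{\iota(j)},\qquad f=(f_1,\dots,f_d)\in\mathcal M^d.$$
Here $c_j\in\mathbb Q$, the map $\iota:\{1,\dots,J\}\to\{1,\dots,d\}$ is onto, and each $\lambda_j$ is a nonconstant affine function with rational coefficients, positive on $[0,1]$.

**Remark 1.** Finitely many equations of the form $\sum c_j(\lambda_j)_*f_{\iota(j)}=0$, with no positivity assumed, can be merged into one equation $\mathcal Sf=0$. Translate their left sides into disjoint compact subintervals of $(0,\infty)$ and add them. Then $\|\mathcal Sf\|$ is the sum of the norms of the original left sides.

**Proposition 2 (Realization).** From a substitution operator $\mathcal S$, one can compute data $A_0,A_1,A_2,b$ of the form described in Theorem 1, with $n=d+4J+9$. For $\kappa\in\{1,i\}$, the ensemble (4) admits an injective linear map $\mathcal E:\mathcal M^d\to\mathcal M^n$ with these properties.

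(i) The annihilators are exactly the measures $\mathcal Ef$ with $\mathcal Sf=0$. For every $f$,
$$H_{\mathcal Ef}(t)=2\int\sinh(\kappa\omega t)\,d(\mathcal Sf)(\omega).$$

(ii) No nonzero annihilator has finite support.

(iii) The adjoint solution with $\psi(0)=\mathcal Ef$ satisfies $\|\psi(t)\|_\infty\le C\|f\|_\infty$ on $[0,T]$. If $\kappa=i$, then $C$ does not depend on $T$.

(iv) There are $c,k_0>0$ such that $|\langle\mathcal Ef,e_1\rangle|\ge ck^{-2}$ whenever $f_{\iota(1)}=2\cos(\pi ks)\,ds$ with $k\ge k_0$ odd.

*Proof.* **Step 1: the system.** Choose an integer $R\ge4$ with $\lambda_j\le R$ on $[0,1]$ for all $j$. We form a forest with roots $o_0,\dots,o_d$, each having frequency $\lambda=0$. Its other vertices are $v=1,\dots,J+2$, with the following parents $v'$ and frequencies.

| vertex $v$ | parent $v'$ | frequency $\lambda_v(s)$ |
|---|---|---|
| $j\le J$ | $o_{\iota(j)}$ | $\lambda_j(s)$ |
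| $J+1$ | $o_0$ | $1+s$ |
| $J+2$ | $J+1$ | $Rs$ |

Put $\iota(J+1)=\iota(J+2)=0$, and define
$$\beta_v=\frac{\lambda_{v'}+\lambda_v}{2},\qquad \delta_v=\frac{\lambda_{v'}-\lambda_v}{2},\qquad a_v=\frac{vR^2}{\kappa}.$$
All frequencies take values in $[0,R]$. Each $\beta_v$ is positive and injective on $[0,1]$.

The adjoint state has one coordinate $x_o$ for each root, which we also denote by $x_o^+$ and $x_o^-$. It has four coordinates $x_v^\pm,y_v^\pm$ for each other vertex. In the variable $z=\kappa t$, the adjoint equations are
$$\frac{dx_o}{dz}=0,\qquad \frac{dx_v^\pm}{dz}=\pm\lambda_vx_v^\pm,\qquad \frac{dy_v^\pm}{dz}=(a_vz\pm\beta_v)y_v^\pm\pm(x_{v'}^\pm-x_v^\pm).\tag{5}$$
The vector $b$ is defined by
$$b^\top\psi=\sum_{j=1}^Jc_j(x_j^+-x_j^-)+(x_{J+2}^++x_{J+2}^-)+\sum_{v=1}^{J+2}(y_v^++y_v^-).\tag{6}$$
List the $y$ coordinates first, beginning with $y_1^+$. Since $a_vz=vR^2t$, system (5) reads $\dot\psi=-\kappa(A_0+tA_1+sA_2)^\top\psi$, with rational matrices of the required form that do not depend on $\kappa$. The dimension is $d+1+4(J+2)$.

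Let $Y_v(z,s)$ be the function (3) with parameters $\lambda_{v'}(s),\lambda_v(s),a_v$. By Example 1, any $f_0,\dots,f_d\in\mathcal M$ give a solution
$$x_{o_h}=f_h,\qquad x_v^\pm=e^{\pm\lambda_vz}f_{\iota(v)},\qquad y_v^\pm=Y_v(\pm z,s)f_{\iota(v)}.\tag{7}$$

**Step 2: every solution with zero output has the form (7).** For any solution of (5),
$$y_v^\pm(z)=e^{a_vz^2/2\pm\beta_vz}\Big[y_v^\pm(0)\pm\int_0^ze^{-a_vw^2/2}\big(e^{\pm\delta_vw}x_{v'}^\pm(0)-e^{\mp\delta_vw}x_v^\pm(0)\big)dw\Big].\tag{8}$$
Let $\zeta$ be either square root of $\kappa$, and take $z=\zeta r$ with $r\to+\infty$. Then $a_vz^2/2=\alpha_vr^2$, where $\alpha_v=vR^2/2$. The bracket in (8) converges to a measure $\eta_{v,\zeta}^\pm$, with an error of norm $O(e^{-\alpha_vr^2+Cr})$. Hence the output equals
$$\sum_ve^{\alpha_vr^2}G_v(\zeta r)+O(e^{Cr}),\qquad G_v(z)=\int e^{\beta_vz}d\eta_{v,\zeta}^++\int e^{-\beta_vz}d\eta_{v,\zeta}^-.$$
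Each $G_v$ has exponential type.

Suppose that the output vanishes identically. If $v$ were the largest index with $G_v\not\equiv0$, we would have $G_v(\zeta r)=O(e^{-R^2r^2/2+Cr})$, contrary to Lemma 2. So every $G_v$ vanishes. By uniqueness of Laplace transforms,
$$(\beta_v)_*\eta^+_{v,\zeta}+(-\beta_v)_*\eta^-_{v,\zeta}=0.$$
Because $\beta_v$ is positive and injective, $\eta_{v,\zeta}^\pm=0$.

This holds for both square roots of $\kappa$. Subtracting the two limits and evaluating the Gaussian integral, whose value is even in $\delta_v$, we obtain
$$0=\eta^\pm_{v,\zeta}-\eta^\pm_{v,-\zeta}=\pm\zeta\sqrt{\pi/\alpha_v}\;e^{\kappa\delta_v^2/(4\alpha_v)}\big(x_{v'}^\pm(0)-x_v^\pm(0)\big).$$
Thus all $x$ coordinates in a tree have the same initial measure, as in (7).

The solution (7) with these initial measures grows at most exponentially, so its limits $\eta$ vanish too. By (8), the difference $\eta^\pm_{v,\zeta}-y_v^\pm(0)$ depends only on the $x$ coordinates. The two solutions therefore coincide.

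**Step 3: the output of (7).** Write $Y_v(z,s)=\int_0^Rk_v(\omega,s)e^{\omega z}d\omega$, with $k_v$ read off from (3). Since $|a_v|\ge R^2$, we have
$$|k_v|\le e^{1/8}R^{-2}.\tag{9}$$
For $g\in\mathcal M$, let $K_vg$ be the measure on $[0,R]$ with density $\int k_v(\omega,s)\,dg(s)$. By (6), the output of (7) is
$$2\int\sinh(\omega z)\,d(\mathcal Sf)+2\int\cosh(\omega z)\,d\Theta,\qquad \Theta=(\lambda_{J+2})_*f_0+\sum_{v=1}^{J+2}K_vf_{\iota(v)}.$$
The first term is odd in $z$ and the second is even. The measure $\mathcal Sf$ is supported in $(0,R]$, and $\Theta$ in $[0,R]$. So the output vanishes if and only if $\mathcal Sf=0$ and $\Theta=0$.

The map $(\lambda_{J+2})_*$ is an isometry of $\mathcal M$ onto the measures on $[0,R]$. By (9),
$$\|K_{J+1}+K_{J+2}\|\le2e^{1/8}/R<1.$$
Hence, for each $f\in\mathcal M^d$, the equation $\Theta=0$ has a unique solution $f_0$, and $\|f_0\|\le C\|f\|$. Using $\Theta=0$ and (9) again, we get the stronger bound
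$$\|f_0\|_\infty\le C\|f\|.\tag{10}$$
Define $\mathcal Ef$ to be the initial value of (7) with this $f_0$. Together with Step 2, this proves (i). Property (iii) follows from (7), (9) and (10), because $|e^{\pm\omega z}|\le e^{RT}$, and $|e^{\pm\omega z}|=1$ when $\kappa=i$.

**Step 4: finite supports.** Suppose that $\mathcal Ef$ is supported on a finite set $Z$. Then $f_0=0$ by (10), so $\sum_{j\le J}K_jf_{\iota(j)}=0$. For $0<\omega<\min_{j\le J,\,s}\lambda_j(s)$, this reads
$$\sum_{j\le J}\sum_{s\in Z}\frac{f_{\iota(j)}(\{s\})}{a_j}\exp\Big(\frac{\lambda_j(s)\omega-\omega^2}{2a_j}\Big)=0.$$
The exponents are pairwise distinct polynomials in $\omega$ without constant term. Their exponentials are therefore linearly independent. Since $\iota$ is onto, $f=0$, which proves (ii).

**Step 5: the pairing with $e_1$.** Let $V(s)=Y_1(0,s)$, so that $\langle\mathcal Ef,e_1\rangle=\int V\,df_{\iota(1)}$. Differentiating (3) gives
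$$\frac{dV}{ds}=\frac1{a_1}\frac{d\lambda_1}{ds}\Big[1+\int_0^{\lambda_1}\frac{\omega}{2a_1}e^{\omega(\lambda_1-\omega)/(2a_1)}d\omega\Big].$$
The integral has modulus at most $e^{1/8}/4<1$, and $d\lambda_1/ds$ is a nonzero constant. Hence $V'(0)+V'(1)\ne0$. For odd $k$, integration by parts yields
$$\int_0^1V(s)\cos(\pi ks)\,ds=-\frac{V'(0)+V'(1)}{\pi^2k^2}+O(k^{-3}).$$
This proves (iv). $\square$

We next use substitutions to do arithmetic on the cosine coefficients
$$\hat f(k)=\int_0^1\cos(\pi ks)\,df(s),\qquad k\in\mathbb N.$$
These coefficients are bounded, and they determine $f\in\mathcal M$.

**Lemma 3.** Let $c_j\in\mathbb Q$, and let $m_j$ and $p$ be positive integers. Consider the relation
$$\sum_jc_j\hat f_{\iota(j)}(m_jk)=0,$$
imposed either for all $k\in\mathbb N$ or for all $k\in\mathbb N$ with $p\nmid k$. There is an equation as in Remark 1, with one further unknown $h\in\mathcal M$, that can be solved for $h$ exactly when the relation holds. The solution is unique, and $\|h\|_\infty\le C\|f\|_\infty$ with $C$ independent of $f$. The number of terms in the equation does not depend on the values of $m_j$ and $p$.

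*Proof.* Put
$$\rho=\tfrac12\sum_jc_j\big[(m_js)_*f_{\iota(j)}+(-m_js)_*f_{\iota(j)}\big].$$
For $k\in\mathbb Z$, we have $\int e^{i\pi k\omega}d\rho=\sum_jc_j\hat f_{\iota(j)}(m_j|k|)$. If the relation is imposed only for $p\nmid k$, subtract from $\rho$ its translate by $2/p$. This multiplies the integral by $1-e^{2\pi ik/p}$, which vanishes exactly when $p\mid k$.

In both cases, $\rho$ is supported in $[-D,D]$ with $D=2+\max m_j$. The relation says that $\sum_{j\in\mathbb Z}\mathsf T^j\rho=0$, where $\mathsf T$ is translation by $2$.

This holds if and only if $\rho=\chi-\mathsf T\chi$ for a measure $\chi$ on $[-D,D]$. One direction is a telescoping sum. For the other, take
$$\chi=\sum_{j\ge0}\mathsf T^j\rho=-\sum_{j<0}\mathsf T^j\rho.$$
The measure $\chi$ is unique, since a periodic measure with compact support is zero. Also $\|\chi\|_\infty\le(D+1)\|\rho\|_\infty$. Writing $\chi=(2Ds-D)_*h$ in $\rho-\chi+\mathsf T\chi=0$ gives the required equation. $\square$

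A *register machine* has finitely many registers with values in $\mathbb N$ and finitely many instructions. An instruction either adds one to a register, or branches according to whether a register is zero and subtracts one if it is not. We use the following classical result.

**Theorem 2 (Universal register machine [11]).** There is a register machine $U$ with the following property. Started with $l$ in its first register, $\#P$ in its second and zero in the others, it halts if and only if $P$ halts on $l$. In that case, its third register finally holds $P(l)$.

**Proposition 3.** There are integers $d,J$, an even integer $W$, and an algorithm that assigns to each program $P$ a substitution operator $\mathcal S_P$ with $d$ unknowns and $J$ terms, such that the following hold.

(i) If $P$ is total, then $\mathcal S_P$ is injective on $\mathcal M^d$.

(ii) Let $k=3^lw$, where $l\in\mathbb N$ and $w\ge1$ is coprime to $W$. There is $f\in\mathcal M^d$ with
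$$f_{\iota(1)}=2\cos(\pi ks)\,ds,\qquad\|f\|_\infty\le C_P,\qquad\|\mathcal S_Pf\|\le2^{1-P(l)}.$$
Here $C_P$ depends only on $P$, and we set $P(l)=\infty$ if $P$ does not halt on $l$.

*Proof.* **Step 1: the machine.** Store the registers of $U$ as the exponents of the primes $2,7,11,13,\dots$ in an integer $k$. Let $W$ be the product of these finitely many primes and of $3$ and $5$. A *configuration* is a pair $(q,k)$ consisting of a control state and an integer $k\in\mathbb N$. Each instruction of $U$ becomes either a multiplication, or a divisibility test that performs the division when it succeeds.

Our machine starts in a new state $q_0$, to which it never returns, and proceeds as follows.

1. It multiplies $k$ by $7^{\#P}$, in one instruction.
2. While $3\mid k$, it divides $k$ by $3$ and multiplies it by $10$.
3. It runs $U$, and enters a terminal state $q_*$ if $U$ halts.

Only the first multiplier depends on $P$.

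A *start* is a configuration $(q_0,3^lw)$ with $w\ge1$ coprime to $W$. The run from this start halts exactly when $P$ halts on $l$. It then takes at least $P(l)$ steps, because the third register grows by at most one per step. Its last configuration retains $w$ and has $l$ as the exponent of $5$. Hence different starts cannot lead to the same terminal configuration.

**Step 2: the equations.** Introduce an unknown $f_q$ for each state and an unknown $g_\gamma$ for each transition $\gamma$ of the control graph. A test has two transitions. For a transition $\gamma$ leaving $q$, impose the following relations.

| transition | relations |
|---|---|
| $k\mapsto mk$ | $\hat g_\gamma(mk)=\hat f_q(k)$ for all $k$; $\ \hat g_\gamma(k)=0$ for $m\nmid k$ |
| $k\mapsto k/p$ if $p\mid k$ | $\hat g_\gamma(k)=\hat f_q(pk)$ for all $k$ |
| $k\mapsto k$ if $p\nmid k$ | $\hat g_\gamma(k)=\hat f_q(k)$ for $p\nmid k$; $\ \hat g_\gamma(pk)=0$ for all $k$ |

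Also impose $\hat f_{q_0}(pk)=0$ for all $k$ and every prime $p\ne3$ dividing $W$. Convert all these relations by Lemma 3. Let $E$ be the number of transitions, put $\theta=1/(2E)$, and add the equations
$$f_q=\theta\sum_{\gamma\text{ entering }q}g_\gamma\quad(q\ne q_0),\qquad\qquad f_{q_*}=0.\tag{11}$$
Merge the equations into $\mathcal S_P$ by Remark 1, listing first a term that contains $f_{q_0}$. The numbers $d$ and $J$ do not depend on $P$.

**Step 3: proof of (i).** Suppose that $\mathcal S_Pf=0$. The function $F(q,k)=\hat f_q(k)$ is bounded on the set of configurations. The equations give
$$F=F_0+\theta\mathcal GF,\qquad(\mathcal GF)(c')=\sum_{c\to c'}F(c),$$
where $F_0$ equals $F$ on starts and vanishes elsewhere. A configuration has at most $E$ predecessors, so $\theta\mathcal G$ has norm at most $1/2$ on bounded functions. Therefore $F=\sum_{j\ge0}\theta^j\mathcal G^jF_0$.

If $P$ is total, the run from any start $c$ reaches a terminal configuration $c'$ after some number $\tau$ of steps. No other start leads to $c'$, so
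$$0=F(c')=\theta^\tau F_0(c).$$
Thus $F_0=0$ and $F=0$. All $f_q$ vanish, and then so do all $g_\gamma$. The unknowns added by Lemma 3 vanish by uniqueness.

**Step 4: proof of (ii).** Let $(q_j,k_j)$ be the finite or infinite run from $(q_0,k)$, and let $\gamma_j$ be the transition taken from $(q_j,k_j)$. All $k_j$ are positive. Put
$$f_q=\sum_{j:\,q_j=q}2\theta^j\cos(\pi k_js)\,ds,\qquad g_\gamma=\sum_{j:\,\gamma_j=\gamma}2\theta^j\cos(\pi k_{j+1}s)\,ds.$$
These densities are bounded by $4$. By orthogonality of the cosines, every relation of Step 2 holds, except possibly the last equation in (11). Lemma 3 supplies the remaining unknowns, with densities bounded by $C_P$.

It follows that $\|\mathcal S_Pf\|=\|f_{q_*}\|$. This is zero for an infinite run. For a run of length $\tau$, it is at most $2\theta^\tau\le2^{1-P(l)}$. $\square$

*Proof of Theorem 1.* Apply Proposition 2 to $\mathcal S_P$. The dimension $n=d+4J+9$ is independent of $P$. By Lemma 1, part (a) follows from Proposition 2(ii), and part (b) from Propositions 2(i) and 3(i).

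For (c), take $f$ from Proposition 3(ii), and use (2) with $\phi=\mathcal Ef$ and $X_0=e_1$. The integer $k=3^lw$ is odd, since $W$ is even. Parts (i), (iii) and (iv) of Proposition 2 give, for $k\ge k_0$ and every control $u$,
$$k^{-2}\le C\Big(\|X(T,\cdot)\|_{L_1}+2^{-P(l)}\|u\|_{L_1[0,T]}\Big).\tag{12}$$
The constant $C$ is independent of $l$, $w$ and $u$. If $P$ does not halt on $l$, the last term is zero. Choosing $w$ so that $k\ge k_0$ proves (c). $\square$

Recall that a property is $\Pi_2^0$ if it can be written as "for every $m$ there is an $m'$ for which a computable test succeeds." Totality of programs is complete for this class [16].

**Corollary 1.** For ensembles (1) with rational data and the dimension $n$ of Theorem 1, each of the following properties is $\Pi_2^0$-complete, and hence undecidable:

1. ensemble controllability on $L_2$;
2. ensemble controllability on $C([0,1],\mathbb C^n)$;
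3. condition (ii) of [1] for the constant function $\xi=e_1$.

*Proof.* Theorem 1 with $\kappa=1$ reduces totality to each property.

For the upper bound, truncations of the Peano–Baker series approximate the kernel of $L$ uniformly by rational polynomials, with a computable error. So $\|Lu-\xi\|$ can be computed to any precision, in either norm, when $u$ and $\xi$ are rational polynomials. By density, controllability means that for every such $\xi$ and every $m\ge1$, there are such a $u$ and a precision at which $\|Lu-\xi\|<1/m$ is confirmed. The third property is the same statement with $\xi$ fixed. $\square$

**Remark 2.** The corollary also rules out asymptotic tests. Suppose that an algorithm refines a discretization indefinitely and issues a verdict at each stage. If its verdicts were eventually correct for every ensemble, then uncontrollability would be $\Pi_2^0$. This is impossible for the complement of a $\Pi_2^0$-complete property.

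## IV. Cost of Control and Ensembles of Harmonic Oscillators

### A. Unconstrained Control

We now ask how expensive a transfer can be when the ensemble is known to be controllable. The task is of the kind simulated in [1].

**Problem 1.** Given an integer $m\ge1$, steer $\Sigma_P$ from $X_0=e_1$ to a state with $\|X(T,\cdot)\|_{L_2}\le1/m$.

Here $\xi=-e_1$. Order the singular values decreasingly, and let $N(\varepsilon)$ be the least $N$ with $\|\xi-Lu_N\|_{L_2}\le\varepsilon$.

**Theorem 3.** Let $\kappa\in\{1,i\}$, and let $\Lambda$ be a computable function from $\mathbb N$ to the positive integers. There is a program $P$ such that $\Sigma_P$ is ensemble controllable on every $\mathcal X$ and, for all sufficiently large $m$,

(a) every solution of Problem 1 satisfies $\int_0^T|u|\,dt\ge\Lambda(m)$, and hence $\int_0^T|u|^2dt\ge\Lambda(m)^2/T$;

(b) $N(1/m)>\Lambda(m)$.

*Proof.* For every program $Q$, the operator $L$ of $\Sigma_Q$ has infinite rank by Theorem 1(a). Its singular values $\sigma_k(Q)$ are therefore positive. They can be computed to any precision from $k$ and $Q$: approximate the kernel by polynomials as in Corollary 1, and use that singular values are Lipschitz in the operator norm. Hence there is a computable integer-valued function $\Lambda_1\ge\Lambda$ with
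$$\Lambda_1(m)>\frac{\sqrt T}{\sigma_{\Lambda(m)}(Q)}\qquad\text{whenever }\#Q\le m.$$
Let $P$ be a total program computing
$$P(l)=4l+\max_{m<10^{l+1}}\Lambda_1(m).$$
Then $\Sigma_P$ is controllable by Theorem 1(b).

Given a large $m$, choose $l$ with $10^l\le m<10^{l+1}$, and take $k=3^l$ in (12). A solution of Problem 1 satisfies
$$9^{-l}\le C\,10^{-l}+C\,16^{-l}\,2^{-\Lambda_1(m)}\|u\|_{L_1}.$$
For large $l$, this forces $\|u\|_{L_1}\ge\Lambda_1(m)$, which proves (a).

By the middle expression in (2), inequality (12) also holds with $e_1+Lu$ in place of $X(T,\cdot)$. So, for large $m$, the bound $\|\xi-Lu\|_{L_2}\le1/m$ likewise forces $\|u\|_{L_1}\ge\Lambda_1(m)$. But if $m\ge\#P$ and $N\le\Lambda(m)$, Bessel's inequality gives
$$\|u_N\|_{L_1}\le\sqrt T\,\|u_N\|_{L_2}\le\frac{\sqrt T}{\sigma_{\Lambda(m)}(P)}<\Lambda_1(m).$$
This proves (b). $\square$

**Remark 3.** One may take for $\Lambda$ a tower of exponentials or the Ackermann function. Computability of $\Lambda$ cannot be dropped from (a). For a controllable ensemble, a search through polynomial controls with coefficients in $\mathbb Q+i\mathbb Q$ solves Problem 1, so each individual ensemble has a computable upper bound on its cost.

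### B. Harmonic Oscillators and Free Final Time

For $\kappa=i$, transposing (5) shows that $\Sigma_P$ has the form
$$\dot q_j=i\big(\omega_j(s)+\gamma_jt\big)q_j+u,\qquad \dot p_k=i\tilde\omega_k(s)\,p_k+i\sum_jw_{kj}q_j+b_ku.\tag{13}$$
The frequencies $\omega_j,\tilde\omega_k$ are affine functions of $s$ with rational coefficients, $\gamma_j$ and $b_k$ are rational, and $w_{kj}\in\{0,\pm1\}$. Each coordinate is a harmonic oscillator written in complex form, as in [1, Sec. IV]. One bank of oscillators has linearly swept frequencies and drives a second bank with constant frequencies. For these systems, additional time does not help.

**Corollary 2.** For $\kappa=i$, the conclusions of Theorem 1(c) and Theorem 3(a) hold for all final times $T>0$ at once, with $\varepsilon$ and the threshold for $m$ independent of $T$. In particular, controllability of the ensembles (13) remains undecidable if $T$ may depend on the transfer and on the accuracy. For the ensemble of Theorem 3 and large $m$, a solution of Problem 1 with $|u|\le A_{\max}$ requires $T\ge\Lambda(m)/A_{\max}$.

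*Proof.* For real $t$, Proposition 2(i) gives $|H_{\mathcal Ef}(t)|\le2\|\mathcal Sf\|$. The constants in parts (iii) and (iv) of that proposition do not depend on $T$. Hence (12) holds with the same constants for every $T>0$. $\square$

## V. Conclusion

The criterion of [1] cannot be improved to a finite test of ensemble controllability, even for a single input and a drift matrix affine in time and in one parameter. No computable rate of growth bounds the energy, or the length of the singular value expansion, over all controllable ensembles of this class. Both facts come from the ability of a linear frequency sweep to copy an adjoint mode from one part of the spectrum to another.

The dimension $n$ depends on the size of a universal register machine, and we have not tried to minimize it. It would be interesting to find the smallest dimension in which the problem is undecidable. The coupling in (13) acts in one direction only, and the case of a skew-Hermitian drift is left open.

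## Appendix

We prove Proposition 1. The conditions below are a variant of the known spectral conditions for time-invariant ensembles [3], [5].

Write $A(s)=A_0+sA_2$ and
$$\Gamma=\{(s,\lambda)\in[0,1]\times\mathbb C:\det(\lambda I-A(s))=0\}.$$
Let $\mathrm{pr}(s,\lambda)=\lambda$ and $K=\mathrm{pr}(\Gamma)$. We claim that the ensemble is controllable on $L_2$ if and only if

(a) for all but finitely many $s$, the pair $(A(s),b)$ is controllable and $A(s)$ has distinct eigenvalues;

(b) only finitely many pairs of distinct points of $\Gamma$ have the same projection;

(c) $\mathbb C\setminus K$ is connected.

Condition (a) says that two polynomials in $s$ are nonzero. Finiteness and connectedness of semialgebraic sets defined over $\mathbb Q$ are decidable [17]. So the claim implies the proposition. Note that $f\,ds$ is an annihilator exactly when $\int f^\top p(A)b\,ds=0$ for every polynomial $p$.

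*Necessity of (a).* If the Kalman determinant vanishes identically, a nonzero polynomial left null vector of the Kalman matrix is an annihilator.

Otherwise, suppose that the discriminant of the characteristic polynomial vanishes identically. Choose a compact interval on which $(A,b)$ is controllable and some multiple eigenvalue $\lambda(s)$ is analytic. There, $p(A)b$ determines $p$ modulo the characteristic polynomial. Hence
$$p(\lambda)=l_0^\top p(A)b,\qquad p'(\lambda)=l_1^\top p(A)b,$$
with continuous vectors $l_0,l_1$ independent of $p$. For a nonzero smooth function $\chi$ supported inside the interval, $f=\chi'l_0+\chi\lambda'l_1$ satisfies $f^\top p(A)b=(\chi\,p(\lambda))'$. It is a nonzero annihilator.

*Reduction under (a).* Let $Z$ consist of $0$, $1$ and the exceptional values in (a). For $s\notin Z$,
$$f^\top p(A)b=\sum_\lambda g(s,\lambda)p(\lambda),\qquad g(s,\lambda)=f(s)^\top E_\lambda(s)b,$$
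where the $E_\lambda$ are the spectral projections. The vectors $E_\lambda b$ form a basis and are algebraic functions of $s$.

By Puiseux expansion, the map $f(s)\mapsto g(s,\cdot)$, its inverse and the derivatives $\lambda'(s)$ are all $O(\operatorname{dist}(s,Z)^{-N})$ for some $N$. Choose a nonzero polynomial $w$ vanishing to high order at the eigenvalues of $A(s)$ for $s\in Z$, so that $|w(\lambda)|\le C\operatorname{dist}(s,Z)^{2N}$ on $\Gamma$.

*Necessity of (b) and (c).* If (b) fails, the semialgebraic set of such pairs contains an arc. Then either an eigenvalue is constant on an interval, or two disjoint arcs of $\Gamma$ project diffeomorphically onto the same arc. In both cases there is a nonzero bounded $g$, supported away from $Z$, with $\mathrm{pr}_*(g\,ds)=0$. It corresponds to a bounded annihilator.

If (c) fails, the finite graph $K$ contains a Jordan curve. Lift its arcs to $\Gamma$. Put $g=\pm w(\lambda)\lambda'(s)$ on the lifts, according to orientation, and $g=0$ elsewhere. The corresponding $f$ is bounded and nonzero. It is an annihilator because $\oint pw\,d\lambda=0$.

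*Sufficiency.* Let $f\in L_2$ be an annihilator. Then $\mathrm{pr}_*(wg\,ds)$ is a finite measure on $K$ that annihilates all polynomials. The compact set $K$ has empty interior and connected complement, so polynomials are dense in $C(K)$ by Mergelyan's theorem [18, Thm. 20.5]. The measure is therefore zero. By (b), the projection is injective off a finite set and $w$ has only finitely many zeros on $\Gamma$. Thus $g=0$ almost everywhere, and $f=0$. $\square$
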